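# Online Conformal Prediction with Arbitrarily Tampered Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal prediction (OCP) holds the long-run miscoverage rate of a set predictor at a target level $\alpha$ using one bit of feedback per round. When these bits are flipped adversarially, existing guarantees lose a term proportional to the fraction of flips. In this paper, we show that this loss can be moved from coverage to efficiency. We consider an adaptive attacker that reads and rewrites every feedback bit, has no budget, and knows the entire past, but does not see the learner's current coin toss. We propose robust OCP via decoys (D-ROCP), whose miscoverage rate converges to $\alpha$ under every such attack, provided that the total drift $V$ of the conditional score distribution is sublinear in the horizon $T$. Each flipped bit costs at most about $1/\alpha$ uninformative prediction sets, and this constant is optimal. We then determine the minimax rate. Among schemes with regret at most $n$ under i.i.d. data and mild memoryless noise, where $T^{2/3}\lesssim n\lesssim T$, the smallest worst-case coverage error has order $\min\{1,n^{-1/2}+V/n\}$. Finally, a random reordering buffer extends the guarantee to arbitrary data sequences.

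## I. Introduction

### A. Context and Motivation

Conformal prediction separates validity from quality. A poor model produces large prediction sets, but their coverage is still correct. *Online conformal prediction* (OCP) [2] provides this guarantee for data streams by adjusting a threshold after learning whether each set contained the true label.

The separation does not extend to the feedback. Wang, Zecchin, and Simeone [1] introduced a model in which the coverage bit may be flipped by a faulty link or by an attacker. They observed that an empty or full prediction set reveals whether a flip occurred, and used this fact to design schemes based on filtering (F-ROCP) and on active compensation (AC-ROCP). For i.i.d. flips, AC-ROCP has vanishing coverage error. For adversarial flips, the bounds of both schemes have a floor, given in the worst case by the fraction of bits that are flipped or whose flips are mispredicted.

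This paper asks whether poor feedback can be made to behave like a poor model, harming only the informativeness of the sets. Validity alone is easy, since one can ignore the feedback and return the empty set in a fraction $\alpha$ of the rounds and the full set otherwise. The problem is to be valid under every attack while remaining efficient whenever the link is usable. We show that this is possible, and we determine its cost.

### B. Related Work

*1) Conformal Prediction with Imperfect Feedback:* Label noise is studied in [3], and reference [4] debiases the OCP update under uniform label noise of known level. Intermittent, semi-bandit, and query-based feedback are treated in [5]–[7], where observations are scarce but correct. With clean feedback, reference [8] studies optimal regret under drift, and reference [9] studies what an adversarial coverage constraint costs on i.i.d. data. The closest work is [1], from which we take the flip model, the filtering rule, and the use of empty and full sets as probes. To our knowledge, no earlier efficient scheme has vanishing coverage error under a constant fraction of adversarial flips.

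*2) Estimation and Control under Tampering:* Error bounds for estimation from adversarially corrupted bits typically have a floor that grows with the corrupted fraction [10]. Secret test signals are a known defense, used in decoy-state quantum key distribution [11] and in dynamic watermarking [12]. Our scheme borrows this idea, but it must also cancel the effect of the attack, which can change in every round. The classical correction for a fixed binary channel [13] divides by a quantity that our attacker can set to zero. We avoid the division by sequential sampling, in the spirit of [14], with inverse-probability weights [15] and proportional stakes [16]. Variation budgets for drift follow [17], and random reordering is a standard tool against adversarial errors in coding [18].

### C. Contributions

The main results are as follows.

- We propose *robust OCP via decoys* (D-ROCP), and prove a coverage bound that holds for any number of adaptively chosen flips (Theorem 2). The scheme uses no clean labels, no noise model, and no knowledge of the drift.
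- We show that the attack is paid for in efficiency, at a rate of about $1/\alpha$ uninformative sets per flip (Theorem 3). This rate is optimal in the worst case (Proposition 1). The cost becomes negligible when the flips are memoryless, or affect less than half of every frame (Corollaries 1 and 2).
- We prove a lower bound for all schemes (Theorem 1), and obtain the minimax coverage error up to constants (Theorem 4).
- We show that a buffer of $m$ inputs gives coverage error $O(m^{-1/2})$ for arbitrary data and arbitrary flips (Corollary 3).

Sec. II defines the problem, and Sec. III gives the lower bounds. Sec. IV presents D-ROCP. Secs. V–VII specialize its guarantees, and Sec. VIII concludes. Proofs are in the appendices.

## II. Problem Definition

### A. Online Conformal Prediction

Fix $\alpha\in(0,1/2]$ and a score function $S$. In round $t$, the learner observes $X_t$, chooses a threshold $r_t$, and returns the set $\{y:S(X_t,y)\le r_t\}$. With $s_t=S(X_t,Y_t)$, the miscoverage indicator is $e_t=\mathbb 1\{r_t<s_t\}$.

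**Assumption 1.** The scores lie in $[0,B]$.

A threshold is *in-range* if it lies in $[0,B)$. Otherwise the set is *trivial*: it is empty if $r_t<0$ and full if $r_t\ge B$, and the learner knows $e_t$.

Validity is measured by the coverage error, and efficiency by the regret for the quantile loss $\ell(r,s)=(\alpha-\mathbb 1\{r<s\})(r-s)$:

$$
\mathrm{MisCov}(T)=\Big|\frac1T\sum_{t=1}^Te_t-\alpha\Big|,\qquad
\mathrm{Reg}(T)=\sum_{t=1}^T\ell(r_t,s_t)-\min_{r\in[0,B]}\sum_{t=1}^T\ell(r,s_t).
$$

With clean feedback, the update $r_{t+1}=r_t+\eta(e_t-\alpha)$ gives $\mathrm{MisCov}(T)\le(B+\eta)/(\eta T)$ [2].

### B. Corrupted Feedback

The learner receives only the bit

$$
\bar e_t=\psi_t(e_t),
$$

where the *link map* $\psi_t:\{0,1\}\to\{0,1\}$ is chosen by an attacker. The attacker can thus read the bit before deciding whether to flip it. As in [1], let $z_t=\mathbb 1\{\bar e_t\ne e_t\}$, and let $G_T=\sum_{t\le T}z_t$ be the number of flips.

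Let $(\mathcal F_t)$ be a filtration in which $\mathcal F_{t-1}$ contains everything that happened before round $t$, including the learner's earlier coin tosses, together with the attacker's side information.

**Assumption 2.** The map $\psi_t$ is $\mathcal F_{t-1}$-measurable. The learner's coin toss in round $t$ is independent of $(\mathcal F_{t-1},s_t)$.

Round $t$ is *armed* if $\psi_t$ is not the identity. The number $A_T$ of armed rounds satisfies $G_T\le A_T$. Equality holds when the flips are chosen without reading the current bit, as for a flip sequence fixed in advance.

### C. Drift and Efficiency

Define the conditional score distribution and its *drift* by

$$
F_t(r)=\Pr\{s_t\le r\mid\mathcal F_{t-1}\},\qquad V_T=\sum_{t=1}^{T-1}\|F_{t+1}-F_t\|_\infty .
$$

No independence is assumed. If the attacker has no advance information about the data, then $V_T=0$ for i.i.d. scores, and $V_T\le k$ for independent scores with $k$ change points. For exchangeable scores, placing their multiset in $\mathcal F_0$ gives $V_T\le\log T$. For strongly autocorrelated scores, or scores known to the attacker, $V_T$ can be linear in $T$. We address this case in Sec. VII.

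An *environment* specifies the data and the attacker. Let $\mathfrak E(\rho,V)$ be the class of environments with $\mathbb EA_T\le\rho T$ and $\mathbb EV_T\le V$. The class $\mathfrak E(1,V)$ places no restriction on the flips.

The link is *memoryless* if each $\psi_t$ is drawn from a fixed distribution, independently of the past. Its mean crossover probability is

$$
p=\tfrac12\big(\Pr\{\psi_t(0)=1\}+\Pr\{\psi_t(1)=0\}\big).
$$

An environment is *benign* if $F_t$ is a fixed distribution and the link is memoryless with $p\le1/4$. A scheme is *$n$-efficient* if $\mathbb E\,\mathrm{Reg}(T)\le Bn$ in every benign environment.

Throughout, $c_\alpha$ and $C_\alpha$ denote positive constants that depend only on $\alpha$.

## III. Impact of Corrupted Feedback on Any Online Scheme

We first establish what no scheme can avoid, even if it is randomized and knows $\rho$, $V$, and $T$. The constructions use a constant input and the score $S(x,y)=y$.

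**Theorem 1.** *Let $0<n\le\alpha T/12$, $\rho\in(0,1]$, and $V\ge0$. Every $n$-efficient scheme satisfies*

$$
\sup_{\mathfrak E(\rho,V)}\mathbb E\,\mathrm{MisCov}(T)\ \ge\ c_\alpha\min\Big\{\rho,\ \sqrt{\frac\rho n}+\frac Vn\Big\}.\tag{1}
$$

*Proof:* See Appendix A.

The three terms have different sources.

- The term $\sqrt{\rho/n}$ is the error of measuring the link with about $n$ trivial sets.
- The term $V/n$ arises because the data and the link can change together between measurements.
- The term $\rho$ is the floor found in [1]. When the drift is unrestricted, no efficient scheme removes it.

The next result shows that the current threshold must be private, and that valid schemes must sometimes give up efficiency.

**Proposition 1.**

*(a) Let $n\le\alpha T/12$, and suppose that $\psi_t$ may depend on $r_t$. Every $n$-efficient scheme has $\mathbb E\,\mathrm{MisCov}(T)\ge\alpha\rho/32$ for some i.i.d. scores and some attacker with $\mathbb EA_T\le\rho T$.*

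*(b) Suppose that $\psi_t\equiv0$ for $t\le m$, and that a scheme has $\mathbb E\,\mathrm{MisCov}(m)\le\delta$ for all i.i.d. scores. In expectation, these $m$ rounds contain at least $(1-2\delta)m$ trivial sets and at most $(\alpha+\delta)m$ flips.*

*Proof:* See Appendix A.

Part (a) also rules out deterministic schemes, whose thresholds the attacker can compute. Part (b) shows that one flip can force about $1/\alpha$ trivial sets.

## IV. Robust Online Conformal Prediction via Decoys

D-ROCP has three parameters: a learning rate $\eta>0$, an integer $L\ge1$ that sets the spacing of the probes, and a constant $\varepsilon\in(0,1/20]$. We write

$$
a=2+14\varepsilon,\qquad b=1+5\varepsilon,
$$

and let $C$ denote constants that depend only on $\varepsilon$.

### A. Protocol

*1) Compensation Mechanism:* The learner keeps a working threshold $h_t$. In a randomized round it plays $h_t$ with probability $\pi_t$, and we then set $I_t=1$. Otherwise $I_t=0$, and it plays a *decoy*, which is $-B$ or $B$ with equal probability. A decoy reveals $z_t$, so the learner can compute

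$$
c_t=\frac{2(1-I_t)z_t}{1-\pi_t}.
$$

Let $\mu_t=1-F_t(h_t)-\alpha$ be the unknown excess miscoverage probability of the working threshold. For every link map, we will show that

$$
\mu_t=\mathbb E\Big[\Big(\frac{I_t}{\pi_t}-c_t\Big)(\bar e_t-\alpha)+c_t\mu_t\ \Big|\ \mathcal F_{t-1}\Big].\tag{2}
$$

Solving (2) for $\mu_t$ would require dividing by $1-\mathbb E[c_t\mid\mathcal F_{t-1}]$, which the attacker controls. D-ROCP instead adds the observable term to an estimate $N_t$, and records the coefficient of the unknown term as a *debt* $D_t$. It repays the debt by giving extra weight $w_t\ge0$ to later rounds:

$$
N_t=N_{t-1}+(\pi_t+w_t)\Big(\frac{I_t}{\pi_t}-c_t\Big)(\bar e_t-\alpha),\qquad
D_t=D_{t-1}-w_t+(\pi_t+w_t)c_t.\tag{3}
$$

The working threshold is frozen until the debt is repaid:

$$
h_{t+1}=\begin{cases}h_1+\eta N_t,&D_t=0,\\ h_t,&D_t>0.\end{cases}\tag{4}
$$

*2) Verification Protocol:* Without debt, the learner uses $w_t=0$ and $\pi_t=L/(L+2)$. This is standard OCP with occasional decoys. A flipped decoy creates a debt of $L$ and opens an *episode*, which closes when the debt returns to zero.

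The repayment in an episode is controlled by a *stake*, initialized as $v_0=\varepsilon L$. After the $k$-th verification round of the episode, it becomes

$$
v_k=\min\Big\{\lambda_kv_{k-1},\ \frac{\varepsilon L}{1+\varepsilon^2k}\Big\},\qquad
\lambda_k=\begin{cases}1-\varepsilon b,&\text{after a flipped decoy},\\1+\varepsilon,&\text{otherwise}.\end{cases}\tag{5}
$$

The factor $\lambda_k$ keeps the debt below $2L$ under every attack. The decreasing cap limits the variance that an attacker can create by prolonging the episode.

*3) Balancing:* Half of the decoys miscover, and this known excess is offset directly. Let $\mathcal P$ be the set of decoy and balancing rounds, and let $Q$ be the running sum of $e_t-\alpha$ over $\mathcal P$. A *pause* consists of balancing rounds, which play $B$ while $Q\ge1$ and $-B$ while $Q\le-1$. It ends as soon as $|Q|<1$, possibly at once. During a pause, $I_t=0$ and all other variables stay unchanged.

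**Algorithm 1 (D-ROCP).** Initialize $h_1\in[0,B)$ and $N_0=D_0=Q=0$. In each round $t$ outside a pause, carry out the applicable one of steps 1–3, followed by steps 4 and 5.

1. *Filtering*, if $D_{t-1}=0$ and $h_t\notin[0,B)$. Play $h_t$. Set $I_t=1$, $D_t=0$, and $N_t=N_{t-1}+e_t-\alpha$, using the known value of $e_t$.
2. *Monitoring*, if $D_{t-1}=0$ and $h_t\in[0,B)$. Play a randomized round with $w_t=0$ and $\pi_t=L/(L+2)$, and apply (3). If $D_t>0$, open an episode.
3. *Verification*, if $D_{t-1}>0$. With $v$ the current stake, play a randomized round with $w_t=\min\{v,D_{t-1}\}$ and $\pi_t=\varepsilon\min\{1,w_t\}$. Apply (3) and (5).
4. Update the working threshold by (4).
5. Insert a pause after an unflipped monitoring decoy, after every $L$-th verification round of an episode, and after the last round of an episode.

### B. Miscoverage Analysis

**Theorem 2.** *Under Assumptions 1 and 2, in every environment of $\mathfrak E(\rho,V)$, D-ROCP satisfies*

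$$
\mathbb E\,\mathrm{MisCov}(T)\le\frac{B}{\eta T}+C\left(\frac LT+\sqrt{\frac{\rho L}{T}}+\min\Big\{\frac{LV}{T},\ \rho\log(2L)\Big\}\right).\tag{6}
$$

*For fixed parameters and any attacker, $\mathrm{MisCov}(T)\to0$ almost surely on the event $\{V_T/T\to0\}$. If $A_T=0$, then $\mathrm{MisCov}(T)\le(B+3\eta)/(\eta T)$ deterministically.*

*Proof:* See Appendix B.

The theorem covers three regimes with the same parameters.

- *Arbitrary flips.* Setting $\rho=1$ gives a bound that does not depend on the attack. It vanishes for sublinear drift, even if every bit is flipped.
- *Arbitrary data.* For a fixed flip sequence we may take $\rho=G_T/T$. The worst-case floor of F-ROCP [1, Thm. 2] is then recovered up to a factor $C\log(2L)$.
- *Clean feedback.* The deterministic $O(1/T)$ guarantee of OCP is retained.

### C. Efficiency Analysis

Let $J\le G_T$ be the number of flipped decoys in verification rounds.

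**Theorem 3.** *Under Assumptions 1 and 2, D-ROCP satisfies*

$$
\mathbb E|\mathcal P|\le\frac{1+9\varepsilon}{\alpha}\,\mathbb EJ+\frac{CT}{\alpha L}.\tag{7}
$$

*If also $L\le\sqrt T$, $\eta=B/\sqrt{LT}$, and $\mathbb EV_T\le V$, then*

$$
\mathbb E\,\mathrm{Reg}(T)\le CB\big(\sqrt{LT}+LV\big)+2B\,\mathbb E|\mathcal P|.\tag{8}
$$

*Proof:* See Appendix C.

The number of flips, which enters the coverage bounds of [1], now enters the efficiency bound. By Proposition 1(b), the coefficient $1/\alpha$ in (7) cannot be lowered. The next two sections give conditions under which $J$ is much smaller than $G_T$.

## V. Independent Stochastic Errors and the Minimax Rate

### A. Performance Analysis

Memoryless links include the i.i.d. flips of [1, Sec. VI], as well as asymmetric channels.

**Corollary 1.** *Let the link be memoryless with $p<1/2$, and choose $\varepsilon$ so that $ap<1$. Then*

$$
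\mathbb E|\mathcal P|\le\frac{CT}{\alpha(1-ap)L}.
$$

*Proof:* See Appendix D.

### B. Minimax Optimality

Corollary 1 shows that D-ROCP is efficient in benign environments, so it can be compared with the lower bound.

**Theorem 4.** *Let $C_\alpha T^{2/3}\le n\le\alpha T/12$ and $V\ge0$. Up to factors that depend only on $\alpha$,*

$$
\inf_{n\text{-efficient schemes}}\ \ \sup_{\mathfrak E(1,V)}\ \mathbb E\,\mathrm{MisCov}(T)\ \asymp\ \min\Big\{1,\ \frac1{\sqrt n}+\frac Vn\Big\}.\tag{9}
$$

*D-ROCP with $L\asymp T/n$ attains this rate for all $V$ simultaneously.*

*Proof:* See Appendix D.

The lower bound $n^{-1/2}$ is proved with memoryless links. Hence, for $V\le\sqrt n$, an attacker with unlimited flips causes the same order of coverage error as an unknown memoryless channel. For example, coverage error $O(T^{-1/3})$ under every attack is compatible with regret $O(T^{2/3})$ in benign environments, for independent data with up to $T^{1/3}$ change points.

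## VI. Arbitrary Feedback Errors with Memory Bounds

### A. Feedback Error Model

Divide time into frames of $\Delta$ rounds, and suppose that the attacker flips at most $f$ bits per frame. The model of [1, Sec. VII] also allows a frame to be inverted as a whole. The probe used there, which takes one round per frame, reduces that model to the present one on the other $\Delta-1$ rounds.

### B. Performance Analysis

**Corollary 2.** *Let $f<\Delta/2$, choose $\varepsilon$ so that $af<\Delta$, and set*

$$
k^*=\frac{2af+3/\varepsilon}{1-af/\Delta}.
$$

*If $L>k^*$, then every episode has at most $k^*$ verification rounds, and $\mathbb E|\mathcal P|\le Ck^*T/(\alpha L)$.*

*Proof:* See Appendix D.

If $V=o(T)$ and $L$ grows slowly enough with $T$, both the expected coverage error and the expected regret per round vanish. This holds even when 49% of the bits in every frame are flipped adversarially. The corresponding bound for AC-ROCP has the floor $f/\Delta$ [1, Cor. 6].

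## VII. Arbitrary Data with a Reordering Buffer

Theorem 1 leaves a floor when both data and flips are arbitrary. A learner that can delay its inputs can avoid it.

Let the data be any sequence fixed in advance and known to the attacker. The learner keeps $m$ pending inputs. In each round it privately selects one uniformly at random, serves it with D-ROCP, and replaces it with the next arrival. The selection is independent of the decoy coin. An input waits $m$ rounds on average, and performance is measured on the $T$ inputs served.

**Corollary 3.** *Let $m\le T^{2/3}$, $L=\lfloor\sqrt m\rfloor$, and $\eta=B/\sqrt{LT}$. For every data sequence and every attacker,*

$$
\mathbb E\,\mathrm{MisCov}(T)\le\frac C{\sqrt m},\qquad
\frac{\mathbb E\,\mathrm{Reg}(T)}{BT}\le\frac{C}{\alpha\sqrt m}+\frac{3\,\mathbb EG_T}{\alpha T}.
$$

*Proof:* See Appendix D.

## VIII. Conclusion

We have shown that the coverage of OCP need not depend on the quality of its feedback. With private decoys, it is governed by the drift of the data, at the minimax rate (9), and tampering costs only informativeness. Both privacy of the current threshold and some control of the drift are necessary.

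The results are theoretical, and the constants $C$ have not been optimized. They complement the guarantee of AC-ROCP for arbitrary unbuffered data under i.i.d. flips, which they do not imply. Open directions include a single scheme with both guarantees, and strongly dependent time series under attackers that observe only the feedback link.

## Appendix A: Proofs of Theorem 1 and Proposition 1

We first construct benign environments that only empty sets can distinguish. Let $\phi(r)=3\alpha/2$ on $[0,B/2)$ and $\phi(r)=\alpha/2$ on $[B/2,B)$. For $\gamma\in[0,1/4]$, the environment $\mathcal E_\gamma$ has i.i.d. scores on $\{0,B/2,B\}$ with

$$
\Pr\{s_t>r\}=\frac{\phi(r)}{1-\gamma},\qquad 0\le r<B.
$$

Independently, $\psi_t\equiv0$ with probability $\gamma$, and $\psi_t$ is the identity otherwise. Hence

$$
\Pr\{\bar e_t=1\mid r_t\}=\begin{cases}1-\gamma,&r_t<0,\\ \phi(r_t),&0\le r_t<B,\\0,&r_t\ge B.\end{cases}\tag{A-1}
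$$

The *transcript* consists of the learner's coins, thresholds, and received bits. Let $\mathcal I$ be the set of in-range rounds, let $n_0$ be the number of rounds with $r_t<0$, and let $U=\sum_{t\in\mathcal I}\phi(r_t)$.

The convex function $r\mapsto\mathbb E\ell(r,s_t)$ has slope at most $-\alpha/2$ on $(0,B/2)$ and at least $\alpha/3$ on $(B/2,B)$. It is minimized at $B/2$, and each trivial set incurs expected excess loss at least $\alpha B/6$. An $n$-efficient scheme therefore plays at most $n'=6n/\alpha\le T/2$ trivial sets in expectation. In every $\mathcal E_\gamma$, it follows that

$$
\mathbb En_0\le n',\qquad\mathbb EU\ge\frac{\alpha T}4,\qquad\mathbb E\sum_te_t=\mathbb En_0+\frac{\mathbb EU}{1-\gamma}.\tag{A-2}
$$

*Step 1: The drift term.* Set $q=\min\{\rho/2,V/(6n)\}$. Define an environment $\mathcal E'$ that generates round $t$ as in $\mathcal E_{\gamma_t}$. The hidden state $\gamma_t$ equals $1/4$ with probability $q$ and $0$ otherwise. It is redrawn independently after each round with $r_t<0$, and is kept fixed after other rounds.

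By induction, $\gamma_t$ has its initial law and is independent of the transcript up to and including $r_t$. Indeed, if $r_t\ge0$, then by (A-1) the feedback carries no information about $\gamma_t$. If $r_t<0$, the next state is fresh. The transcript therefore has the same law in $\mathcal E'$ as in $\mathcal E_{q/4}$.

A redraw changes the state with probability at most $2q$, and a change adds $\alpha/2$ to the drift. Thus $\mathbb EV_T\le\alpha qn'=6qn\le V$, and both environments belong to $\mathfrak E(\rho,V)$.

Since $\mathbb E[1/(1-\gamma_t)]=1+q/3$, their expected numbers of miscoverages differ by

$$
\Big(1+\frac q3-\frac1{1-q/4}\Big)\mathbb EU\ \ge\ \frac q{21}\cdot\frac{\alpha T}4,
$$

where we used $q\le1/2$. One of them has $\mathbb E\,\mathrm{MisCov}(T)\ge\alpha q/168$.

*Step 2: The estimation term.* Set

$$
\gamma=\frac\rho8,\qquad d=\min\Big\{\gamma,\ \frac1{40}\sqrt{\frac\gamma{n'}}\Big\},\qquad\gamma'=\gamma+d.
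$$

Let $P$ and $P'$ be the transcript laws in $\mathcal E_\gamma$ and $\mathcal E_{\gamma'}$, both of which belong to $\mathfrak E(\rho,0)$. The chain rule and (A-1) give

$$
\mathrm{KL}(P\|P')\le\frac{n'd^2}{\gamma'(1-\gamma')}\le\frac1{1200}.
$$

By Pinsker's inequality, their total variation distance is at most $1/48$. In $\mathcal E_\gamma$, Bayes' rule gives

$$
\mathbb E\Big[\sum_t(e_t-\alpha)\ \Big|\ \text{transcript}\Big]=H+\frac\gamma{1-\gamma}W,
$$

where

$$
H=n_0+\sum_{t\in\mathcal I}\bar e_t-\alpha T,\qquad W=\sum_{t\in\mathcal I}\frac{(1-\bar e_t)\phi(r_t)}{1-\phi(r_t)}.
$$

The same formula holds with $\gamma'$, and the two expressions differ by at least $dW$. Moreover, $0\le W\le6\alpha T$ and $\mathbb EW=\mathbb EU\ge\alpha T/4$. By Jensen's inequality and the triangle inequality, the two values of $T\,\mathbb E\,\mathrm{MisCov}(T)$ sum to at least

$$
d\int W\,\mathrm d(P\wedge P')\ \ge\ d\Big(\frac{\alpha T}4-\frac{6\alpha T}{48}\Big)=\frac{\alpha dT}8.
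$$

One environment thus has $\mathbb E\,\mathrm{MisCov}(T)\ge\alpha d/16$. Taking the larger of the bounds in Steps 1 and 2 proves (1). ∎

*Proof of Proposition 1(a).* Take $\mathcal E_\gamma$ with $\gamma=\rho/4$, but let the attacker use the identity whenever $r_t<0$. By (A-1), the transcript has the same law as in $\mathcal E_0$. The expected numbers of miscoverages differ by at least $\gamma\,\mathbb EU\ge\alpha\rho T/16$, which proves the claim. ∎

*Proof of Proposition 1(b).* The law of the first $m$ thresholds does not depend on the scores. Define $n_0$ and $\mathcal I$ over these rounds. There are $n_0$ miscoverages if $s_t\equiv0$, and $n_0+|\mathcal I|$ if $s_t\equiv B$. Hence $\mathbb E|\mathcal I|\le2\delta m$ and $\mathbb E[n_0+|\mathcal I|]\le(\alpha+\delta)m$. For any scores, a flip occurs only at a miscoverage, so $G_m\le n_0+|\mathcal I|$. ∎

## Appendix B: Proof of Theorem 2

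Let $R_t=\sum_{u\le t}I_u(e_u-\alpha)$, and let $Q_t$ be the value of $Q$ after round $t$. At most $L+1$ decoys occur between pauses, so

$$
\sum_{u\le t}(e_u-\alpha)=R_t+Q_t,\qquad|Q_t|\le L+2.\tag{B-1}
$$

Up to time $T$, let $K$ be the number of episodes opened and $\tau$ the total number of verification rounds. We first control the episodes on every sample path.

**Lemma 1.** *We have $0\le D_t\le2L$. If the first $k$ verification rounds of an episode contain $j$ flipped decoys, then $k\le aj+3/\varepsilon$.*

*Proof:* Consider the potential $\Phi=D+v/\varepsilon$, which equals $2L$ when the episode opens. In a round with a flipped decoy, the inequalities $\pi_t\le\varepsilon$ and $\pi_t\le\varepsilon w_t$ give

$$
0<D_t-D_{t-1}\le w_t\Big(\frac{2(1+\varepsilon)}{1-\varepsilon}-1\Big)\le bv.\tag{B-2}
$$

Multiplying the stake by $1-\varepsilon b$ lowers $v/\varepsilon$ by $bv$. In any other verification round that leaves the episode open, $w_t=v$. The debt then falls by $v$, and multiplying the stake by $1+\varepsilon$ raises $v/\varepsilon$ by $v$. The cap in (5) can only lower $\Phi$. Thus $D_t\le\Phi\le2L$ while the episode is open. Nonnegativity follows from $w_t\le D_{t-1}$.

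Suppose that the episode is still open after $k$ verification rounds. Whenever the cap lowers the stake from $v'$ to $v''$, the potential falls by

$$
\frac{v'-v''}\varepsilon\ge\frac{v''}\varepsilon\log\frac{v'}{v''}\ge\frac L{1+\varepsilon^2k}\log\frac{v'}{v''}.
$$

Since $\Phi\ge0$, these logarithms sum to at most $2(1+\varepsilon^2k)$. Since $v_k\le v_0$, we obtain

$$
(k-j)\log(1+\varepsilon)+j\log(1-\varepsilon b)\le2(1+\varepsilon^2k).
$$

For $\varepsilon\le1/20$, we have $\varepsilon-\varepsilon^2/2\le\log(1+\varepsilon)\le\varepsilon$ and $-\log(1-\varepsilon b)\le\varepsilon+7\varepsilon^2$. Therefore

$$
k(1-5\varepsilon/2)\le(2+7\varepsilon)j+2/\varepsilon,
$$

which implies $k+1\le aj+3/\varepsilon$. The extra unit covers a closing round. ∎

An episode opens only at a decoy in an armed monitoring round, and $J+K\le A_T$. Together with Lemma 1, this gives

$$
\mathbb EK\le\frac{2\rho T}L,\qquad\tau\le aJ+\frac{3K}\varepsilon\le\frac{3A_T}\varepsilon.\tag{B-3}
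$$

The cap in (5) gives $v_k\le\varepsilon L/(1+\varepsilon^2k)\le L/(\varepsilon k)$. For an episode with $\tau'$ verification rounds, comparison with integrals yields the following bounds on sums over those rounds:

$$
\sum v_k^2\le2L^2,\qquad\sum v_k\le CL\log(2+\tau'),\qquad\sum\pi_t^2\le\varepsilon^2\Big(1+\frac{2L}\varepsilon\Big)\le L.\tag{B-4}
$$

The next lemma shows that the attacker cannot bias the estimate except through the debt.

**Lemma 2.** *We have*

$$
R_t=N_t+\sum_{u\le t}\mu_u(D_u-D_{u-1})+M_t,\tag{B-5}
$$

*where $M_t$ is a martingale with $M_0=0$ and $\mathbb EM_T^2\le CL\rho T$.*

*Proof:* Define $M_t$ by (B-5). It does not change in filtering or balancing rounds. In a randomized round, put $\theta_t=\mu_t+\alpha$ and

$$
\xi_t=\frac{I_t}{\pi_t}(e_t-\bar e_t)-c_t(\theta_t-\bar e_t),\qquad\zeta_t=\frac{I_t}{\pi_t}(e_t-\alpha)-\mu_t.
$$

Substituting (3) gives

$$
M_t-M_{t-1}=(\pi_t+w_t)\xi_t-w_t\zeta_t.
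$$

Condition on $\mathcal F_{t-1}$. By Assumption 2, $\zeta_t$ has mean zero. Each of the two terms whose difference defines $\xi_t$ has mean

$$
\theta_t\big(1-\psi_t(1)\big)-(1-\theta_t)\psi_t(0).
$$

For the first term, this follows by averaging over $e_t$ given $I_t=1$. For the second, it follows by averaging over the two decoys. Thus $\xi_t$ has mean zero, which proves both the martingale property and (2).

The two terms of $\xi_t$ are never both nonzero. The conditional second moments of $\xi_t$ and $\zeta_t$ are therefore at most $1/\pi_t+4/(1-\pi_t)$ and $1/\pi_t$, respectively.

In a monitoring round, the increment of $M_t$ is $\pi_t\xi_t$. It vanishes unless the round is armed, and its conditional second moment is at most $1+2L$. In a verification round, $\pi_t\le1/20$ and $\pi_t+w_t\le(1+\varepsilon)w_t$, so the conditional second moment is at most $7w_t^2/\pi_t\le7(w_t^2+1)/\varepsilon$. By (B-3) and (B-4),

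$$
\mathbb EM_T^2\le(1+2L)\rho T+\frac7\varepsilon\big(2L^2\,\mathbb EK+\mathbb E\tau\big)\le CL\rho T.\qquad∎
$$

We now prove Theorem 2. Divide the horizon into *blocks*, starting a new block at every round $t$ with $D_{t-1}=0$. A block is either a single round, or an opening round followed by its episode and any pauses inside it. The working threshold is constant on each block. Call a block *complete* if it ends with zero debt. Only the last block can be incomplete.

We use the following fact. If $x_t$ are bounded martingale differences, and the start of each block in a partition is predictable, then

$$
\mathbb E\sum_{\text{blocks}}\Big(\sum_{t\in\text{block}}x_t\Big)^2=\mathbb E\sum_tx_t^2.\tag{B-6}
$$

Indeed, the sum over the earlier rounds of the current block is predictable, so the cross terms have mean zero.

*Step 1: The debt term.* For block $i$, with rounds $t_0,\dots,t_1$, summation by parts gives

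$$
\beta_i:=\sum_{t=t_0}^{t_1}\mu_t(D_t-D_{t-1})=\mu_{t_1}D_{t_1}-\sum_{t=t_0}^{t_1-1}D_t(\mu_{t+1}-\mu_t).
$$

Within a block, $|\mu_{t+1}-\mu_t|\le\|F_{t+1}-F_t\|_\infty$. Lemma 1 then yields

$$
\Gamma:=\sum_{i\text{ complete}}|\beta_i|\le2LV_T,\qquad\sum_i|\beta_i|\le2L(1+V_T).\tag{B-7}
$$

There is also a bound that does not involve the drift. A block without an episode has $\beta_i=0$. For a block with an episode of $\tau_i$ verification rounds, (B-2) and (B-4) give

$$
|\beta_i|\le\sum_t|D_t-D_{t-1}|\le L+b\sum_kv_k\le CL\log(2+\tau_i).\tag{B-8}
$$

Use $\log(2+\tau_i)\le\log(2+L)+\tau_i/L$, sum over episodes, and apply (B-3). Combined with (B-7), this gives

$$
\mathbb E\Gamma\le C\min\{LV,\ \rho T\log(2L)\}.\tag{B-9}
$$

*Step 2: Rounds inside an episode.* Let $m_i$ be the number of verification rounds in block $i$ with $I_t=1$. Write $m_i=\sum\pi_t+\sum(I_t-\pi_t)$, with sums over the verification rounds of the block. By Cauchy–Schwarz and (B-4), $(\sum\pi_t)^2\le L\tau_i$. Applying (B-6) to the second sum gives

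$$
\mathbb E\sum_im_i^2\le2(L+1)\,\mathbb E\tau\le CL\rho T.\tag{B-10}
$$

Let $Z_T=\max_{t\le T}|M_t|+\max_im_i$. By Doob's inequality, Lemma 2, and (B-10), we have $\mathbb EZ_T^2\le CL\rho T$.

*Step 3: Stability.* Let $u\le T$ be the start of the last block whose threshold is below $B$. Such a block exists because $h_1<B$. By (4), $N_{u-1}=(h_u-h_1)/\eta\le B/\eta$. Equation (B-5) then gives

$$
R_{u-1}\le B/\eta+\Gamma+|M_{u-1}|.
$$

This block increases $R$ by at most $1+\max_im_i$. Every later block is a balancing round or a filtering round with a full set, and cannot increase $R$. Hence $R_T\le B/\eta+1+\Gamma+Z_T$.

The same argument, applied to the last block with a nonnegative threshold, gives the same bound for $-R_T$. With (B-1), we obtain

$$
T\,\mathrm{MisCov}(T)\le B/\eta+L+3+\Gamma+Z_T.\tag{B-11}
$$

Taking expectations and using (B-9) proves (6).

The sequence $Z_T$ is nondecreasing, and $\mathbb EZ_T^2\le CLT$ for every attacker. Thus $\sum_k\mathbb E(Z_{2^k}/2^k)^2<\infty$, and $Z_T/T\to0$ almost surely. Together with (B-7) and (B-11), this proves the convergence claim. Finally, if $A_T=0$, then $\Gamma=Z_T=0$ and $|Q_T|\le2$, which gives the deterministic bound. ∎

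## Appendix C: Proof of Theorem 3

*Step 1: Number of decoy and balancing rounds.* The pauses divide the decoys into groups. Consider a group of $d$ decoys, and let $x$ be the sum of $e_t-1/2$ over it. The group changes $Q$ by $(1/2-\alpha)d+x$, starting from $|Q|<1$. Each balancing round lowers $|Q|$ by at least $\alpha$. The group and its pause therefore occupy at most

$$
d+\frac{(1/2-\alpha)d+|x|}\alpha+1\ \le\ \frac d{2\alpha}+\frac{2\varepsilon x^2}\alpha+\frac1{8\varepsilon\alpha}+1
$$

rounds.

Let $d_{\rm all}$ be the number of all decoys and $d_{\rm mon}$ the number of monitoring decoys, so that $\mathbb Ed_{\rm mon}\le2T/L$. There are at most $d_{\rm mon}+T/L$ groups. By (B-6), the expected sum of $x^2$ over the groups is $\mathbb Ed_{\rm all}/4$. Hence

$$
\mathbb E|\mathcal P|\le\frac{1+\varepsilon}{2\alpha}\,\mathbb Ed_{\rm all}+\frac{CT}{\alpha L}.
$$

By (B-3) and $K\le d_{\rm mon}$, we have $d_{\rm all}\le aJ+(1+3/\varepsilon)d_{\rm mon}$. Since $(1+\varepsilon)a/2\le1+9\varepsilon$, the bound (7) follows.

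*Step 2: Regret.* Each round of $\mathcal P$ contributes at most $2B$ to the regret. For the other rounds, let $h^{(i)}$ be the threshold of block $i$, and let $R^{(i)}$, $N^{(i)}$, and $M^{(i)}$ be the increments of the three processes over that block. For $r\in[0,B]$, convexity and (B-5) give

$$
\sum_tI_t\big(\ell(h_t,s_t)-\ell(r,s_t)\big)\le\sum_i(r-h^{(i)})R^{(i)}=\sum_i(r-h^{(i)})\big(N^{(i)}+\beta_i+M^{(i)}\big).
$$

We bound the three parts uniformly in $r$.

Both $\beta_i$ and $M^{(i)}$ vanish unless $h^{(i)}\in[0,B)$. By (B-7), the part containing $\beta_i$ is at most $2BL(1+V_T)$.

The martingale part equals $rM_T-\sum_th_t(M_t-M_{t-1})$. The last sum has mean zero. By Lemma 2, the supremum of this part over $r$ has expectation at most $B\,\mathbb E|M_T|\le CB\sqrt{LT}$.

For the remaining part, $h^{(i+1)}=h^{(i)}+\eta N^{(i)}$, where we take this as a definition after the last block. Expanding $(h^{(i+1)}-r)^2$ and telescoping gives

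$$
\sum_i(r-h^{(i)})N^{(i)}\le\frac{B^2}{2\eta}+\frac\eta2\sum_i(N^{(i)})^2.
$$

Now $N^{(i)}=R^{(i)}-M^{(i)}-\beta_i$ and $|R^{(i)}|\le1+m_i$. Lemma 2, (B-6), (B-7), (B-8), and (B-10) yield

$$
\mathbb E\sum_i(N^{(i)})^2\le CLT+CL^2(1+V)\log(2T).
$$

With $\eta=B/\sqrt{LT}$ and $L\le\sqrt T$, we have $\eta L\log(2T)\le CB$ and $L\le\sqrt{LT}$. Adding the three parts proves (8). ∎

## Appendix D: Proofs of the Corollaries and Theorem 4

*Proof of Corollary 1.* Whether round $t$ is a verification round is determined before $\psi_t$ is drawn. Such a round has a flipped decoy with probability $(1-\pi_t)p$, so $\mathbb EJ\le p\,\mathbb E\tau$. By (B-3),

$$
(1-ap)\,\mathbb E\tau\le\frac{3\,\mathbb EK}\varepsilon\le\frac{6T}{\varepsilon L}.
$$

Substituting in (7) proves the claim. ∎

*Proof of Theorem 4.* The lower bound is Theorem 1 with $\rho=1$.

For the upper bound, take $\varepsilon=1/20$, so that $ap\le2.7/4<1$ in benign environments, and take $\eta=B/\sqrt{LT}$. By (8) and Corollary 1, there is an absolute constant $C_1\ge1$ such that, for $L\le\sqrt T$, the expected regret in every benign environment is at most

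$$
C_1B\Big(\sqrt{LT}+\frac T{\alpha L}\Big).
$$

Choose $L=\lceil2C_1T/(\alpha n)\rceil$. The second term contributes at most $Bn/2$. If $n\ge C_\alpha T^{2/3}$ with $C_\alpha$ large enough, then $L\le\sqrt T$ and the first term also contributes at most $Bn/2$. The scheme is therefore $n$-efficient.

In $\mathfrak E(1,V)$, Theorem 2 gives

$$
\mathbb E\,\mathrm{MisCov}(T)\le C\Big(\sqrt{\frac LT}+\frac{LV}T\Big)\le C_\alpha\Big(\frac1{\sqrt n}+\frac Vn\Big).
$$

Since $\mathrm{MisCov}(T)\le1$ always, this proves (9). ∎

*Proof of Corollary 2.* For $k\le L$, the first $k$ verification rounds of an episode are consecutive. They meet at most $k/\Delta+2$ frames, so they contain at most $fk/\Delta+2f$ flips. Lemma 1 gives $k\le k^*$. Since $L>k^*$, no episode reaches $L$ verification rounds, and every episode has at most $k^*$. Thus $\mathbb EJ\le k^*\,\mathbb EK\le2k^*T/L$, and (7) applies. ∎

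*Proof of Corollary 3.* Given $\mathcal F_{t-1}$, the score $s_t$ is uniform over the $m$ buffered scores and independent of the decoy coin, so Assumption 2 holds. Replacing one element changes their empirical distribution function by at most $1/m$. Hence $V_T\le T/m$.

For the stated parameters, $L\le\sqrt T$, and each of $\sqrt{L/T}$, $L/m$, and $1/L$ is at most $2/\sqrt m$. The claims follow from Theorem 2 with $\rho=1$ and from Theorem 3, using $J\le G_T$ and $2(1+9\varepsilon)\le3$. ∎
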